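# An error floor for the multi-stage convex relaxation approach to noisy low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the error of the multi-stage convex relaxation approach of Bi, Pan and Sun can be reduced at small noise. We consider Gaussian measurements, a rank that is small relative to the dimensions, and a target interior to the structure set. The number $\nu$ of measurements per degree of freedom is above the nuclear norm recovery threshold. For continuous weights that vanish at zero and stay away from saturation, we find the exact limiting error and approximate rank of all stages. If the target is feasible, the squared error is at least $2+1/(\nu-1)$ times that of the oracle least squares estimator, however many stages are used. This floor is attained in two stages. With a smaller noise tolerance, even zero, two stages come arbitrarily close to the oracle. For arbitrary operators and structure sets, with vanishing spherical noise, we prove that a factor of two is lost in prediction error by every stable stage whose weights have a nonrandom, nondegenerate limit.

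## 1 Introduction

In noisy structured low-rank matrix recovery, a matrix $\overline X\in\mathbb R^{n_1\times n_2}$ of rank $r$ lies in a known compact convex set $\Omega$ and is observed through $b=\mathcal A\overline X+\xi$. Here $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$ and $\xi$ is the noise. Given a tolerance $\delta$, the natural model is
$$\min\{\operatorname{rank}(X):\ \|\mathcal AX-b\|\le\delta,\ X\in\Omega\}.\tag{1}$$

Bi, Pan and Sun [3] derived a multi-stage convex relaxation approach from an exact penalty for (1). Its first stage is the nuclear norm relaxation, and each later stage lowers the penalty on the large singular values of the previous solution. They assume $\delta\ge\|\xi\|$, a restricted eigenvalue condition and a sufficiently strong signal, and they prove error and approximate rank bounds that decrease from stage to stage.

A comparison of two upper bounds does not show how much the error itself decreases. Nor does it show whether the stages remove the bias of the nuclear norm. The benchmark for this question is the *oracle estimator*, the least squares fit over the tangent space at $\overline X$ to the matrices of rank $r$.

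### 1.1 Our main contribution

We replace the bounds of [3] by asymptotic equalities for Gaussian operators. To describe them, let the matrices be $n\times n$, and suppose that
$$r=o(n),\qquad m\sim2\nu nr\ \text{ with }\nu>3,\qquad \|\xi\|=o(\sigma_r(\overline X)),\qquad\delta=\kappa\|\xi\|.$$
Suppose also that $\overline X$ is well inside $\Omega$, and that the weights are continuous, vanish at zero and stay away from saturation. Then, simultaneously for all stages $k$,
$$1+\frac{\|X^k-\overline X\|_F^2}{\|\xi\|^2}=\max\Big\{\frac{\nu}{\nu-1-4\gamma_{k-1}^2},\ \frac{\kappa^2\nu^2}{(\nu-1)^2}\Big\}+o(1),\tag{2}$$
where $\gamma_{k-1}$ is the noiseless value of the quantity that drives the analysis in [3].

The second term in (2) does not depend on the weights. For $\kappa\ge1$ it keeps the squared error above twice that of the oracle. For $\nu\ge5$ it limits the reduction of the first-stage error to less than 39%, and this limit tends to $1-\sqrt{2/3}\approx18.4\%$ as $\nu\to\infty$. The rank becomes asymptotically correct at the point where the error stops decreasing. For $\kappa^2\le1-1/\nu$ the floor disappears.

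The loss of a factor of two does not depend on Gaussian operators. Section 3 proves it for the prediction error in fixed dimensions, for any $\mathcal A$ and $\Omega$, under stability and nondegeneracy hypotheses.

### 1.2 Related works

Multi-stage relaxation for sparse vectors was analyzed by T. Zhang [20], and a two-stage rank correction by Miao, Pan and Sun [14]. Like [3], these works bound the error from above. Recent sharp restricted isometry thresholds for the rank-restricted matrix LASSO [19] also give errors only up to constants.

Exact small-noise errors of a single convex program with a Gaussian operator were obtained by Stojnic [18] and by Oymak, Thrampoulidis and Hassibi [15]. The first-stage value $3/(\nu-3)$ in (2) is what the formula of [15] gives for the optimally tuned nuclear norm, with the constant computed by Donoho and Gavish [8]. For weights fixed in advance, (2) can be predicted from such formulas. Here the weights depend on the same data and the number of stages is unrestricted, so we need a uniform statement. We obtain it, together with the rank, from an explicit expansion of the solution.

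Several ingredients are known in other settings. Matching the residual to the noise level is known to oversmooth linear regularization methods, and a degrees-of-freedom correction is classical [10]. Section 3 uses a spherical form of Stein's identity [17]. Our dual vector is related to the least squares certificate of [5]. Lemma 5(b) is an asymptotically sharp form of the quotient property used in [4], in the spirit of [11]. That interpolating noise can be harmless is the theme of [6, 12].

### 1.3 Notation

Throughout, $n_1\le n_2$. The nuclear, Frobenius and spectral norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$. Let $\overline X=\overline U\operatorname{Diag}(\overline\sigma_1,\dots,\overline\sigma_r)\overline V^{\mathsf T}$ be a thin SVD, and put $E=\overline U\,\overline V^{\mathsf T}$.

The tangent space $\mathcal T=\{\overline UA^{\mathsf T}+B\overline V^{\mathsf T}\}$ has dimension $d=r(n_1+n_2-r)$. We write $Y_{\mathcal T}$ and $Y_\perp$ for the projections of $Y$ onto $\mathcal T$ and $\mathcal T^\perp$, and $\mathcal P_{\mathcal V}$ for the projection onto a subspace $\mathcal V$. Following [3], $\|Y_\perp\|_*$ measures the approximate rank of $Y$.

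The family $\Phi$ consists of the closed proper convex functions $\phi$ that are finite near $[0,1]$ and attain their minimum over $[0,1]$, equal to zero, at a unique point $t^*<1$.

## 2 The multi-stage convex relaxation approach

Fix $\phi\in\Phi$. For $s\ge0$, let $w(s)$ maximize $st-\phi(t)$ over $t\in[0,1]$. Then $w$ is nondecreasing, $w(0)=t^*$, and $w(s)=1$ for $s>\phi'_-(1)$. If $\phi$ is strictly convex, then $w$ is continuous.

**Algorithm 2.1** ([3]). Set $W^0=0$. For $k=1,2,\dots$, do the following.

**(S.1)** Choose
$$X^k\in\arg\min\{\|X\|_*-\langle W^{k-1},X\rangle:\ \|\mathcal AX-b\|\le\delta,\ X\in\Omega\}.$$

**(S.2)** Choose $\rho_k>0$, with $\rho_k\ge\rho_{k-1}$ if $k\ge2$.

**(S.3)** From an SVD $X^k=\sum_{i=1}^{n_1}\sigma_iu_iv_i^{\mathsf T}$, form $W^k=\sum_{i=1}^{n_1}w(\rho_k\sigma_i)u_iv_i^{\mathsf T}$.

The parameters $\rho_k$ may depend on the data. Define $\gamma_0=1/\sqrt2$ and
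$$\gamma_k=\frac{\big(\sum_{i=1}^r[1-w(\rho_k\overline\sigma_i)]^2\big)^{1/2}}{\sqrt{2r}\,(1-t^*)}\in\Big[0,\frac1{\sqrt2}\Big].$$
This is the quantity $\gamma_k$ of [3, Section 4], evaluated at $X^k=\overline X$. It is nonincreasing in $k$. We call the weights *saturated* when $\gamma_k=0$.

The experiments in [3] use a strictly convex $\phi$ with $t^*=10^{-3}$, and parameters far below saturation.

## 3 A lower bound for general operators and structures

In this section $\overline X$, $\mathcal A$ and $\Omega$ are fixed and arbitrary. Let $\xi=\varepsilon\zeta$ with $\zeta$ uniform on the unit sphere of $\mathbb R^m$, and let $\delta=\kappa\varepsilon$ with $\kappa\ge1$.

Let $\mathcal M\subseteq\Omega$ be a $C^1$ manifold of rank-$r$ matrices through $\overline X$, with tangent space $\mathcal S$ at $\overline X$. Suppose that $\ell=\dim\mathcal A(\mathcal S)\ge1$. The least squares fit $X$ over $\overline X+\mathcal S$ satisfies $\mathbb E\|\mathcal A(X-\overline X)\|^2=\varepsilon^2\ell/m$.

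**Theorem 3.1.** *Fix $k\ge1$. Suppose that for almost every $\zeta$, as $\varepsilon\downarrow0$, we have $X^k-\overline X=O(\varepsilon)$ and $W^{k-1}\to\overline W$, where $\overline W$ is nonrandom. Suppose that $\overline X$ does not minimize $\|X\|_*-\langle\overline W,X\rangle$ over $\Omega$. Then $\varepsilon^{-1}\mathcal A(X^k-\overline X)$ converges almost surely to a vector $u(\zeta)$, and*
$$\mathbb E\|u(\zeta)\|^2\ \ge\ \frac{2\ell}{m}+\kappa^2-1.$$

**Proof.** Let $f(X)=\|X\|_*-\langle\overline W,X\rangle$ on $\Omega$, and $f=+\infty$ elsewhere. Write $f'$ for its directional derivative at $\overline X$, and put
$$F_0(u)=\inf\{f'(\Delta):\mathcal A\Delta=u\},\qquad K=\{y:\mathcal A^*y\in\partial f(\overline X)\}.$$
The set $K$ is closed and convex, and $0\notin K$ by hypothesis. For $y\in K$, the function $f-\langle\mathcal A^*y,\cdot\rangle$ is differentiable along $\mathcal M$ and minimal at $\overline X$. Hence $\langle y,\mathcal A\Delta\rangle=\langle E-\overline W,\Delta\rangle$ for all $\Delta\in\mathcal S$. Thus all points of $K$ have the same projection onto $\mathcal A(\mathcal S)$.

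We first identify the limit. Let $B$ be the closed ball of radius $\kappa$ about $\zeta$, and let $\Delta_\varepsilon=(X^k-\overline X)/\varepsilon$. If $\mathcal A\Delta\in B$ and $f'(\Delta)<\infty$, then $\overline X+\varepsilon\Delta$ is feasible for small $\varepsilon$. Convexity and the optimality of $X^k$ give
$$f'(\Delta_\varepsilon)\le\frac{f(\overline X+\varepsilon\Delta)-f(\overline X)}{\varepsilon}+\langle W^{k-1}-\overline W,\Delta_\varepsilon-\Delta\rangle\longrightarrow f'(\Delta).$$
So $F_0(\mathcal A\Delta_\varepsilon)\to\inf_BF_0$. This infimum is finite, since $f'(\Delta_\varepsilon)\ge\langle E-\overline W,\Delta_\varepsilon\rangle$ and $0\in B$.

Almost surely $\zeta$ is not orthogonal to $\mathcal A(\mathcal S)$. Then $\langle\zeta,\mathcal A(X-\overline X)\rangle>0$ for some $X\in\mathcal M$. Hence the interior of $B$ meets $\operatorname{dom}F_0$, and therefore also its relative interior. By [16, Theorems 7.2 and 7.5, Corollary 13.2.1], $F_0$ is proper, its closure $F$ is the support function of $K$, and $\inf_BF_0=\min_BF$.

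Since $0\notin K$, the function $F$ has no unconstrained minimizer. Its minimizers over $B$ thus form a convex subset of the boundary sphere, that is, a single point $u(\zeta)$. By lower semicontinuity, $\mathcal A\Delta_\varepsilon\to u(\zeta)$.

Next we smooth $F$. For large $j$, let $F_j$ be the support function of $K\cap\{\|y\|\le j\}$, convolved with a smooth mollifier of radius $j^{-2}$. Then $F_j$ is smooth and convex, and $\nabla F_j$ takes its values in $K$. In particular, $\nabla F_j\ne0$ and $\operatorname{rank}\nabla^2F_j\le m-\ell$.

For each $x\in\mathbb R^m$, the function $F_j$ has a unique minimizer $u_j(x)$ over the ball of radius $\kappa$ about $x$. It is characterized by
$$x=\Psi(u):=u+\kappa\,\frac{\nabla F_j(u)}{\|\nabla F_j(u)\|}.$$
The Jacobian of $\Psi$ is $I+\kappa\|\nabla F_j\|^{-1}P\,\nabla^2F_j$, where $P$ is an orthogonal projection. A product of two positive semidefinite matrices has nonnegative eigenvalues, and here at least $\ell$ of them vanish. Hence $u_j=\Psi^{-1}$ is smooth and $\operatorname{div}u_j\ge\ell$.

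The divergence theorem on the unit ball gives $\mathbb E\langle\zeta,u_j(\zeta)\rangle\ge\ell/m$. Since $\|u_j(\zeta)-\zeta\|=\kappa$,
$$\mathbb E\|u_j(\zeta)\|^2=\kappa^2-1+2\,\mathbb E\langle\zeta,u_j(\zeta)\rangle\ge\kappa^2-1+2\ell/m.$$

Finally, the truncated support functions increase to $F$ and differ from $F_j$ by at most $1/j$. So every limit point of $u_j(\zeta)$ minimizes $F$ over $B$, and $u_j(\zeta)\to u(\zeta)$. Bounded convergence completes the proof. $\square$

**Remark 3.1.** **(a)** Suppose that [3, Assumption 1] holds, that $\phi$ is strictly convex with $t^*=0$, and that each $\rho_j$ has a nonrandom finite limit. Then the two convergence hypotheses follow from [3, Proposition 4.1] by induction on $k$. The last hypothesis holds whenever $E-\overline W$ is not orthogonal to $\mathcal S$. In particular, it holds if $\overline X$ is interior to $\Omega$ and the limiting weights are not saturated.

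**(b)** The bound is attained when $\Omega$ coincides near $\overline X$ with an affine set $\mathcal M$ of rank-$r$ matrices. In that case, with $\zeta'=\mathcal P_{\mathcal A(\mathcal S)}\zeta$, we have $u(\zeta)=\zeta'-(\kappa^2-1+\|\zeta'\|^2)^{1/2}c$ for a fixed unit vector $c$.

## 4 Exact errors of Algorithm 2.1 for Gaussian operators

We now consider a sequence of problems that satisfies the following condition.

**Assumption 1.**

1. $r/n_1\to0$, $\ n_1/n_2\to\beta\in[0,1]$ and $m/d\to\nu\in(1,\infty)$.
2. The entries of $A_1,\dots,A_m$ are independent $\mathcal N(0,1/m)$ variables, while $\overline X$ and $\xi\ne0$ are nonrandom.
3. $\|\xi\|/\overline\sigma_r\to0$, at any rate, and $\delta=\kappa\|\xi\|$ for a constant $\kappa\ge0$.
4. $\Omega$ contains $\{X:\|X-\overline X\|_F\le\overline\sigma_r\}$.

The last item holds, for example, for $\Omega=\{X:\|X\|\le2\|\overline X\|\}$.

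From now on, $o(1)$ denotes a quantity that is bounded by a deterministic null sequence on an event of probability tending to one, and $O(1)$ is understood likewise. One event and one sequence serve for all stages under consideration, all choices of the $\rho_k$, and all choices of minimizers.

Put
$$p=1-\frac1\nu,\qquad\chi=\frac{2(1+\sqrt\beta)^2}{1+\beta}\in[2,4],\qquad\gamma_c=\sqrt{\frac{\nu-1}{\chi}},$$
and, for $0\le\gamma<\gamma_c$,
$$\theta_1(\gamma)=\sqrt{\frac{\nu}{\nu-1-\chi\gamma^2}},\qquad\theta_*=\frac{\kappa\nu}{\nu-1},\qquad\theta(\gamma)=\max\{\theta_1(\gamma),\theta_*\}.$$
By Lemma 4 in Appendix B, the oracle has squared error $\big(\frac1{\nu-1}+o(1)\big)\|\xi\|^2$.

Fix a deterministic sequence $\varepsilon\to0$ with $\varepsilon\overline\sigma_r/\|\xi\|\to\infty$. We call stage $k$ *local* if $k=1$ or $\|X^{k-1}-\overline X\|_F\le\varepsilon\overline\sigma_r$. The results of this section are proved in Appendix C.

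### 4.1 Error and approximate rank of a stage

The following theorem is an exact counterpart of [3, Proposition 4.1].

**Theorem 4.1.** *Suppose that Assumption 1 holds and that $\phi\in\Phi$ is strictly convex. Let $I\subset(0,\gamma_c)$ be a compact interval. Consider the local stages $k$ with $\gamma:=\gamma_{k-1}\in I$ that satisfy at least one of the conditions $k=1$, $\ t^*=0$ and $\theta_1(\gamma)\le\theta_*$.*

**(a)** *For all these stages,*
$$\frac{\|X^k-\overline X\|_F^2}{\|\xi\|^2}=\theta(\gamma)^2-1+o(1),\qquad\frac{\|X^k_\perp\|_*}{\sqrt r\,\|\xi\|}=p\sqrt{\frac{2\nu}{\chi}}\,\big(\theta(\gamma)-\theta_*\big)+o(1).$$

**(b)** *Fix $c>0$. For those with $\theta_1(\gamma)\ge\theta_*+c$, we have $r/\operatorname{rank}(X^k)=o(1)$. For those with $\theta_1(\gamma)\le\theta_*-c$, we have $r\le\operatorname{rank}(X^k)\le(1+o(1))r$, so the rank equals $r$ when $r$ is bounded.*

The restriction $\gamma<\gamma_c$ cannot be removed.

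**Proposition 4.1.** *Suppose that Assumption 1 holds and that $\phi\in\Phi$ is strictly convex with $t^*=0$. For each $M>0$ there is $\widehat\gamma\in(0,\gamma_c)$ such that, with probability tending to one, every local stage with $\gamma_{k-1}\ge\widehat\gamma$ has $\|X^k-\overline X\|_F>M\|\xi\|$.*

### 4.2 The error floor

We now drop the locality hypothesis. The condition $\nu>1+\chi/2$ below means $\gamma_0<\gamma_c$. For square matrices it is the usual threshold $\nu>3$ of the nuclear norm relaxation.

**Theorem 4.2.** *Suppose that Assumption 1 holds and that $\phi\in\Phi$ is strictly convex with $t^*=0$. Fix $\underline\gamma>0$, and consider all stages $k$ with $\gamma_{k-1}\ge\underline\gamma$, however many there are.*

**(a)** *If $\nu>1+\chi/2$, the conclusions of Theorem 4.1 hold for all of them. In particular,*
$$\|X^k-\overline X\|_F^2\ \ge\ \Big(\frac{\kappa^2\nu^2}{(\nu-1)^2}-1-o(1)\Big)\|\xi\|^2.\tag{3}$$

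**(b)** *For every $\nu>1$ and every such $k\ge2$, at least one of $X^{k-1}$ and $X^k$ satisfies the lower bound in (3).*

**Remark 4.1.** Suppose that the hypotheses of Theorem 4.2(a) hold. By continuity of $w$, a suitable $\rho_1$ gives $\gamma_1$ any prescribed value in $(0,1/\sqrt2)$.

**(a)** If $\overline X$ is feasible, that is, if $\kappa\ge1$, the constant in (3) is at least
$$\frac{2\nu-1}{(\nu-1)^2}=\Big(2+\frac1{\nu-1}\Big)\cdot\frac1{\nu-1}.$$
For $\kappa=1$, the second stage attains this value once $\chi\gamma_1^2\le1-1/\nu$. Further unsaturated stages then gain nothing to first order.

**(b)** If $\theta_*\ge\theta_1(\gamma_0)$, the first stage already lies on the floor. For square matrices with $\nu=10$, this happens when $\delta$ exceeds $\|\xi\|$ by 7.6%.

**(c)** If $\kappa^2\le1-1/\nu$, and in particular if $\delta=0$, then
$$\frac{\|X^2-\overline X\|_F^2}{\|\xi\|^2}=\frac{1+\chi\gamma_1^2}{\nu-1-\chi\gamma_1^2}+o(1).$$
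For a small fixed $\gamma_1$, this is arbitrarily close to the oracle value, although the rank is then much larger than $r$. Taking $\kappa^2$ slightly above $1-1/\nu$ and then $\gamma_1$ small gives both a nearly oracle error and rank $(1+o(1))r$.

**(d)** The floor has a simple cause. The oracle residual has norm about $\sqrt p\,\|\xi\|$, which is less than $\delta$ when $\kappa\ge1$. An unsaturated stage spends all of this slack on shrinking the singular values.

Table 1 lists the limiting values of the error divided by $\|\xi\|$. The last row is
$$1-\frac{\sqrt{(2\nu-1)(\nu-3)/3}}{\nu-1},$$
which decreases to $1-\sqrt{2/3}$. These are ratios of errors, whereas [3, Table 1] lists ratios of upper bounds.

**Table 1.** Limiting errors for square matrices with $\delta=\|\xi\|$

| $\nu$ | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|
| First stage | 1.732 | 1.225 | 1.000 | 0.655 | 0.420 |
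| Floor | 0.882 | 0.750 | 0.663 | 0.484 | 0.329 |
| Oracle | 0.577 | 0.500 | 0.447 | 0.333 | 0.229 |
| Largest reduction | 49.1% | 38.8% | 33.7% | 26.0% | 21.8% |

### 4.3 Saturated weights

With saturated weights, a subproblem may have a continuum of solutions, and we do not claim (3) for all of them. However, no guarantee that covers every choice of minimizer can go below the floor. The next result includes the hard weights given by $\phi(t)=t$.

**Proposition 4.2.** *Suppose that Assumption 1 holds with $\nu\ge5$ and $\kappa\ge1$. Let $\phi\in\Phi$ be arbitrary, and let $\rho_1\ge2\phi'_-(1)/\overline\sigma_r$. With probability tending to one, Algorithm 2.1 has a run in which $X^2=X^3=\cdots$ has rank $r$ and satisfies (3).*

## 5 Comparison with the reported experiments

Tables 2 and 3 of [3] concern positive semidefinite completion with $n=1000$ and 10% noise. They lie outside Assumption 1, so the comparison below is only an illustration.

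We computed $m$ from the stated sampling ratios. We took $d=nr-r(r-1)/2$, reduced by $n$ for correlation matrices and by the 200 fixed entries for covariance matrices. The floor for the relative error is then $0.1\sqrt{2\nu-1}/(\nu-1)$. In each case the reported errors are much closer to the floor than to the oracle.

**Table 2.** The floor and the final relative errors reported in [3]

| Problem | $\nu$ | Oracle | Floor | Reported |
|---|---|---|---|---|
| Correlation, $r=5$ | 2.40 | 0.084 | 0.139 | 0.148–0.156 |
| Correlation, $r=10$ | 2.41 | 0.084 | 0.139 | 0.137–0.143 |
| Covariance, $r=5$ | 2.00 | 0.100 | 0.174 | 0.180–0.225 |
| Covariance, $r=13$ | 2.25 | 0.089 | 0.150 | 0.143–0.156 |

## 6 Conclusions

Under the hypotheses of Theorem 4.2(a), we have determined the error of every stage of Algorithm 2.1. As long as the target is feasible, the squared error stays above twice that of the oracle, and two well-tuned stages achieve all of the possible gain. The remaining gap can be closed by lowering the tolerance. It remains open to find the exact errors for entry sampling, at a fixed signal-to-noise ratio, and for weights that approach saturation as the dimensions grow.

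## Appendix A

This appendix collects three deterministic perturbation estimates. We use the following fact from [1]: if a real function $g$ on $[0,\infty)$ is $L$-Lipschitz and $g(0)=0$, then applying $g$ to the singular values of a matrix is an $L$-Lipschitz map in the Frobenius norm.

**Lemma 1.** *For every $\Delta$,*
$$0\le\|\overline X+\Delta\|_*-\|\overline X\|_*-\langle E,\Delta\rangle-\|\Delta_\perp\|_*\le\|\Delta_{\mathcal T}\|_F^2/\overline\sigma_r.$$
*Moreover, $\overline X+\Delta_{\mathcal T}$ is within Frobenius distance $\|\Delta_{\mathcal T}\|_F^2/\overline\sigma_r$ of a matrix of rank at most $r$.*

**Proof.** The lower bound is the subgradient inequality. For the rest, write $\Delta_{\mathcal T}=\overline UA^{\mathsf T}+B\overline V^{\mathsf T}$ with $\overline U^{\mathsf T}B=0$, so that $\|A\|_F^2+\|B\|_F^2=\|\Delta_{\mathcal T}\|_F^2$. With $S=\operatorname{Diag}(\overline\sigma_1,\dots,\overline\sigma_r)$, put
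$$L=\overline US^{1/2}+BS^{-1/2},\qquad R=\overline VS^{1/2}+AS^{-1/2}.$$
Then $\overline X+\Delta_{\mathcal T}=LR^{\mathsf T}-BS^{-1}A^{\mathsf T}$. We have $\|BS^{-1}A^{\mathsf T}\|_*\le\|\Delta_{\mathcal T}\|_F^2/(2\overline\sigma_r)$ and
$$\|LR^{\mathsf T}\|_*\le\tfrac12\big(\|L\|_F^2+\|R\|_F^2\big)\le\|\overline X\|_*+\langle E,\Delta\rangle+\frac{\|\Delta_{\mathcal T}\|_F^2}{2\overline\sigma_r}.$$
The triangle inequality gives the upper bound, and $LR^{\mathsf T}$ is the required matrix of rank at most $r$. $\square$

**Lemma 2.** *Let $\|X-\overline X\|_F\le\epsilon\overline\sigma_r$ with $\epsilon\le1/3$. Let $E'=\sum_{i\le r}u_iv_i^{\mathsf T}$ be formed from the leading singular vectors of $X$. Then $\|E'-E\|_F\le3\epsilon$, and every $H\in\partial\|X\|_*$ satisfies*
$$\|H_{\mathcal T}-E\|_F\le8\epsilon,\qquad\sigma_j(H_\perp)\ge1-8\epsilon\quad\text{for }1\le j\le\operatorname{rank}(X)-r.$$

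**Proof.** Let $g$ equal $0$ on $[0,\overline\sigma_r/3]$, equal $1$ on $[2\overline\sigma_r/3,\infty)$, and be linear in between. By Weyl's inequality, it maps $X$ to $E'$ and $\overline X$ to $E$. This proves the first claim.

The matrix $H'=H-E'$ has norm at most one and at least $\operatorname{rank}(X)-r$ singular values equal to one. Also $E'^{\mathsf T}H'=0$ and $H'E'^{\mathsf T}=0$. Thus
$$\|\overline U^{\mathsf T}H'\|_F=\|(E-E')^{\mathsf T}H'\|_F\le3\epsilon,$$
and likewise $\|H'\overline V\|_F\le3\epsilon$. Hence $\|H'_{\mathcal T}\|_F\le3\sqrt2\,\epsilon$. It follows that both
$$H_{\mathcal T}-E=(E'-E)_{\mathcal T}+H'_{\mathcal T}\qquad\text{and}\qquad H_\perp-H'=(E'-E)_\perp-H'_{\mathcal T}$$
have Frobenius norm at most $8\epsilon$. $\square$

Let $\mathcal D=\{\overline U\operatorname{Diag}(x)\overline V^{\mathsf T}:x\in\mathbb R^r\}\subset\mathcal T$. For stage $k$, put $t=0$ if $k=1$, and $t=t^*$ otherwise.

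**Lemma 3.** *Let $\phi$ be strictly convex. For every local stage with $\gamma_{k-1}>0$, there is $D\in\mathcal D$ with $\|D\|_F=1$ such that*
$$\big\|E-W^{k-1}_{\mathcal T}-(1-t)\sqrt{2r}\,\gamma_{k-1}D\big\|_F=o(1)\sqrt r,\qquad\|W_\perp^{k-1}\|\le t+o(1).$$

**Proof.** For $k=1$, take $D=E/\sqrt r$. Now let $k\ge2$ and $\rho=\rho_{k-1}$. Since $\gamma_{k-1}>0$, we have $\rho\overline\sigma_r\le\phi'_-(1)$. Therefore $\rho\|X^{k-1}-\overline X\|_F=o(1)$.

Write $W^{k-1}=W'+tH$, where $W'$ is formed with $w-t$ in place of $w$, and $H=\sum_iu_iv_i^{\mathsf T}\in\partial\|X^{k-1}\|_*$. The function $w-t$ is a uniform limit of Lipschitz functions that vanish at zero. Hence
$$\big\|W'-\overline U\operatorname{Diag}\big(w(\rho\overline\sigma_i)-t\big)\overline V^{\mathsf T}\big\|=o(1).$$
Apply Lemma 2 to $H$, and use $\|Y_{\mathcal T}\|_F\le\sqrt{2r}\|Y\|$ and $\|Y_\perp\|\le\|Y\|$. Both claims follow, with $D$ a positive multiple of $\overline U\operatorname{Diag}(1-w(\rho\overline\sigma_i))\overline V^{\mathsf T}$. $\square$

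## Appendix B

In this appendix and the next, Assumption 1 holds. We rescale so that $\|\xi\|=1$, and hence $\overline\sigma_r\to\infty$. We use three published results.

**(F1)** (Gordon [9].) Let $N$ be a norm on a Euclidean space with $N\le L\|\cdot\|$, and let $G,G_1,\dots,G_q$ be independent standard Gaussian vectors. The maximum and the minimum of $N(\sum_iy_iG_i)$ over unit vectors $y\in\mathbb R^q$ have expectations within $L\sqrt q$ of $\mathbb EN(G)$. Both are $L$-Lipschitz functions of $(G_i)$, so their variances are at most $L^2$.

**(F2)** ([13].) Let $\Gamma$ be a standard Gaussian matrix with $q$ rows, and let $\mathcal K$ be a bounded set. For an absolute constant $C$,
$$\mathbb E\sup_{x\in\mathcal K}\big|\,\|\Gamma x\|-\sqrt q\,\|x\|\,\big|\le C\,\mathbb E\sup_{x\in\mathcal K}|\langle G,x\rangle|.$$

**(F3)** ([2, 7].) Let $G$ be a standard Gaussian $k_1\times k_2$ matrix with $k_1\le k_2$. Its extreme singular values have expectations in $[\sqrt{k_2}-\sqrt{k_1},\sqrt{k_2}+\sqrt{k_1}]$ and variances at most one. If $k_1\to\infty$ and $k_1/k_2\to y\in(0,1]$, the spectral distribution of $GG^{\mathsf T}/k_2$ tends to the Marchenko–Pastur law, whose support is $[(1-\sqrt y)^2,(1+\sqrt y)^2]$. For $y<1$, its moments of orders $1,-1,-2$ are $1,\ (1-y)^{-1},\ (1-y)^{-3}$.

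The restrictions $\mathcal A_{\mathcal T}$ and $\mathcal A_\perp$ of $\mathcal A$ to $\mathcal T$ and $\mathcal T^\perp$ are independent. Define
$$\Sigma=\mathcal A_{\mathcal T}^*\mathcal A_{\mathcal T},\qquad\Delta^{\rm or}=\Sigma^{-1}\mathcal A_{\mathcal T}^*\xi,\qquad\xi^\perp=\xi-\mathcal A\Delta^{\rm or}.$$
Thus $\Delta^{\rm or}$ is the error of the oracle and $\xi^\perp$ is its residual.

**Lemma 4.** *The norms of $\Sigma$ and $\Sigma^{-1}$ are $O(1)$, and*
$$\|\xi^\perp\|^2=p+o(1),\qquad\|\Delta^{\rm or}\|_F^2=p^{-1}-1+o(1).$$
*Uniformly over unit $D\in\mathcal D$, the following hold up to $o(1)$:*
$$\langle D,\Sigma D\rangle=1,\quad\langle D,\Sigma^{-1}D\rangle=p^{-1},\quad\langle D,\Sigma^{-2}D\rangle=p^{-3},\quad\langle D,\Delta^{\rm or}\rangle=\langle\Sigma^{-1}D,\Delta^{\rm or}\rangle=0.$$

**Proof.** By (F3), the norms are bounded, and the normalized traces of $\Sigma,\Sigma^{-1},\Sigma^{-2}$ tend to $1,p^{-1},p^{-3}$.

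Write $\mathcal A_{\mathcal T}=Q\Sigma^{1/2}$, where $Q$ is a uniformly distributed isometry independent of $\Sigma$. Then $\Delta^{\rm or}=\Sigma^{-1/2}Q^*\xi$. The vector $Q^*\xi$ has a uniform direction and squared length $1/\nu+o(1)$. The law of $\Sigma$ is orthogonally invariant.

Concentration on the unit sphere of $\mathcal T$ now gives every claim for a fixed $D$. Conditionally on a bounded spectrum, a deviation of size $\epsilon$ has probability $O(e^{-cd\epsilon^2})$. The expressions involving $D$ are linear or quadratic forms on $\mathcal D$. It therefore suffices to take a union bound over a $1/4$-net with at most $9^r$ points, and $r=o(d)$. $\square$

Put
$$h=\frac{\sqrt{n_1}+\sqrt{n_2}}{\sqrt m},\qquad\mathcal Z=\mathbb R\xi^\perp+\mathcal A\Sigma^{-1}\mathcal D.$$
Then $2rh^2\to\chi/\nu$. The space $\mathcal Z$ has dimension $r+1$ and is determined by $\mathcal A_{\mathcal T}$.

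**Lemma 5.**

**(a)** *Every $Z\in\mathcal T^\perp$ satisfies $\|\mathcal P_{\mathcal Z}\mathcal AZ\|\le(1+o(1))h\|Z\|_*$.*

**(b)** *Every $v\in\mathbb R^m$ equals $\mathcal AZ$ for some $Z\in\mathcal T^\perp$ with $h\|Z\|_*\le(1+o(1))\|v\|$ and $\|Z\|_F=o(1)\|v\|$.*

**(c)** *Let $R>0$ be a constant, let $\epsilon\to0$ be deterministic, and let $\mathcal V\subseteq\mathcal Z^\perp$ be a subspace determined by $\mathcal A_{\mathcal T}$. Define*
$$\mathcal K=\{Z\in\mathcal T^\perp:\ h\|Z\|_*\le R,\ \ \|\mathcal P_{\mathcal Z}\mathcal AZ\|\ge h\|Z\|_*-\epsilon\}.$$
*Then, uniformly over $Z\in\mathcal K$,*
$$\|\mathcal P_{\mathcal V}\mathcal AZ\|=\sqrt{\dim\mathcal V/m}\;\|Z\|_F+o(1).$$

**(d)** *Every $Y$ of rank at most $3r$ satisfies $\|\mathcal AY\|=O(1)\|Y\|_F$. Consequently, $\sigma_j(\mathcal A^*y)=O(1)\|y\|/\sqrt j$ for all $y$ and all $j\le r$.*

**Proof.** In (a)–(c) we condition on $\mathcal A_{\mathcal T}$ and identify $\mathcal T^\perp$ with $\mathbb R^{(n_1-r)\times(n_2-r)}$.

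(a) Apply (F1) to the spectral norm with $q=r+1=o(n_2)$, and use (F3). This gives $\|\mathcal A_\perp^*u\|\le(1+o(1))h$ for all unit $u\in\mathcal Z$. The claim follows by duality.

(b) Let $j=\lceil\sqrt{rn_1}\rceil$, and let $N$ be the average of the $j$ largest singular values. Then $N\le j^{-1/2}\|\cdot\|_F$. Since $j=o(n_1)$, (F3) gives
$$\mathbb EN(G)\ge(1-o(1))(\sqrt{n_1}+\sqrt{n_2}).$$
Here we use the Marchenko–Pastur law if $\beta>0$, and the smallest singular value if $\beta=0$. Also $\sqrt{m/j}=o(\sqrt{n_2})$. By (F1) with $q=m$,
$$N(\mathcal A_\perp^*y)\ge(1-o(1))h\|y\|\quad\text{for all }y\in\mathbb R^m.$$

The dual unit ball of $N$ is $\{Z:\|Z\|_*\le1,\ \|Z\|\le1/j\}$. Its image under $\mathcal A$ therefore contains the Euclidean ball of radius $(1-o(1))h$. Its elements have Frobenius norm at most $j^{-1/2}=o(h)$. Rescaling proves (b).

(c) Let $G$ be an independent standard Gaussian element of $\mathcal T^\perp$. Let $\Lambda\ge0$ be the least number such that
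$$\|\mathcal P_{\mathcal Z}\mathcal AZ\|^2+\langle G,Z\rangle^2/m\le\Lambda^2h^2\|Z\|_*^2\quad\text{for all }Z\in\mathcal T^\perp.$$
The argument of (a), now with $q=r+2$, gives $\limsup\mathbb E\Lambda\le1$ and $\operatorname{Var}\Lambda\to0$. Hence $\mathbb E(\Lambda^2-1)_+\to0$.

For $Z\in\mathcal K$ we have $\|\mathcal P_{\mathcal Z}\mathcal AZ\|^2\ge h^2\|Z\|_*^2-2R\epsilon$, and so
$$\langle G,Z\rangle^2/m\le R^2(\Lambda^2-1)_++2R\epsilon.$$
Thus $m^{-1/2}\,\mathbb E\sup_{Z\in\mathcal K}|\langle G,Z\rangle|\to0$.

The set $\mathcal K$ depends only on $\mathcal P_{\mathcal Z}\mathcal A_\perp$, which is independent of $\mathcal P_{\mathcal V}\mathcal A_\perp$. Apply (F2) conditionally on $\mathcal K$, and then Markov's inequality.

(d) Apply (F1) to the norm $N=(\sum_{i\le3r}\sigma_i^2)^{1/2}$ on $\mathbb R^{n_1\times n_2}$. It gives $N(\mathcal A^*y)\le(\sqrt{3r}\,h+1+o(1))\|y\|$ for all $y$. Both claims follow. $\square$

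## Appendix C

For vectors and matrices, $o(1)$ refers to the Euclidean or Frobenius norm. We call $\Delta$ *feasible* if $\overline X+\Delta$ satisfies the constraints of (1), and we write $\Delta^k=X^k-\overline X$.

**Proof of Theorem 4.1.** Take $D$ from Lemma 3, and put $a=\gamma\sqrt{\chi/\nu}$.

*Step 1: linearization.* The matrix $\Delta^k$ minimizes the convex function
$$J(\Delta)=\frac h{1-t}\big(\|\overline X+\Delta\|_*-\|\overline X\|_*-\langle W^{k-1},\Delta\rangle\big)$$
over feasible $\Delta$. By Lemmas 1 and 3, uniformly for $\|\Delta\|_F=O(1)$,
$$(1-o(1))\,h\|\Delta_\perp\|_*-o(1)\ \le\ J(\Delta)-a\langle D,\Delta\rangle\ \le\ \Big(\frac{1+t}{1-t}+o(1)\Big)h\|\Delta_\perp\|_*+o(1).\tag{4}$$
We write $L_a(\Delta)=a\langle D,\Delta\rangle+h\|\Delta_\perp\|_*$.

*Step 2: a comparison point.* With $\theta=\theta(\gamma)$, set
$$\tau=p\theta,\qquad\eta=\sqrt{p(\tau^2-p)},\qquad\lambda=a\tau/\eta.$$
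Since $\theta_1(\gamma)^{-2}=p-a^2$, we have
$$\eta^2-a^2\tau^2=p^2\big(\theta^2/\theta_1(\gamma)^2-1\big)\ge0,\qquad\tau-\kappa=p(\theta-\theta_*)\ge0.\tag{5}$$
At least one of these two quantities vanishes. Also $\eta\le\tau$. Hence
$$a\le\lambda\le1,\qquad\lambda(\tau-\kappa)=\tau-\kappa.\tag{6}$$
The numbers $a,\tau,\eta$ are bounded above and away from zero for $\gamma\in I$.

Define
$$\Delta_0=\Delta^{\rm or}-\eta\Sigma^{-1}D,\qquad z_0=\xi-\mathcal A\Delta_0=\xi^\perp+\eta\mathcal A\Sigma^{-1}D,\qquad u=z_0/\|z_0\|\in\mathcal Z.$$
Then $\mathcal A_{\mathcal T}^*z_0=\eta D$. Since $\tau^2=p+\eta^2/p$, Lemma 4 gives
$$\|z_0\|=\tau+o(1),\qquad\|\Delta_0\|_F^2=\theta^2-1+o(1),\qquad\langle D,\Delta_0\rangle=-\eta/p+o(1).\tag{7}$$

By Lemma 5(b), there is $\widehat Z\in\mathcal T^\perp$ with
$$\mathcal A\widehat Z=z_0-\kappa u,\qquad h\|\widehat Z\|_*\le\tau-\kappa+o(1),\qquad\|\widehat Z\|_F=o(1).$$
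The point $\widehat\Delta=\Delta_0+\widehat Z$ has residual $\kappa u$ and bounded norm, so it is feasible. Put $v=a\langle D,\Delta_0\rangle+\tau-\kappa$. Then $L_a(\widehat\Delta)\le v+o(1)$. By hypothesis, $t=0$ or $\tau=\kappa$. In either case (4) gives $J(\widehat\Delta)\le v+o(1)$.

*Step 3: a duality identity.* Let $\Delta$ be feasible with $\|\Delta\|_F=O(1)$. Write $Z=\Delta_\perp$, $\ s=h\|Z\|_*$ and $z=\xi-\mathcal A\Delta$. Then $\|z\|\le\kappa$ and
$$z_0-z=\mathcal A(\Delta_{\mathcal T}-\Delta_0)+\mathcal AZ.\tag{8}$$
Take the inner product with $\lambda u$. Using $\mathcal A_{\mathcal T}^*z_0=\eta D$ and (7), we get
$$a\langle D,\Delta-\Delta_0\rangle=\lambda\big(\tau-\langle u,z\rangle-\langle u,\mathcal AZ\rangle\big)+o(1).$$
With (6), this becomes
$$L_a(\Delta)-v=\lambda\big[\kappa-\langle u,z\rangle\big]+\big[s-\lambda\langle u,\mathcal AZ\rangle\big]+o(1).\tag{9}$$
The first bracket is nonnegative. If $s=O(1)$, the second is at least $-o(1)$ by Lemma 5(a).

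*Step 4: location of the minimizers.* Suppose in addition that $J(\Delta)\le J(\widehat\Delta)$. By (4), $s=O(1)$ and $L_a(\Delta)\le v+o(1)$. So both brackets in (9) are $o(1)$. Since $\|z-\kappa u\|^2\le2\kappa(\kappa-\langle u,z\rangle)$ and $a\le\lambda\le1$, we obtain
$$z=\kappa u+o(1),\qquad\langle u,\mathcal AZ\rangle\ge s-o(1).\tag{10}$$
In particular, $Z$ lies in a set $\mathcal K$ as in Lemma 5(c). We apply that lemma twice.

First take $\mathcal V=(\mathcal A\mathcal T+\mathbb R\xi)^\perp$, for which $\dim\mathcal V/m\to p>0$. By (8) and (10),
$$\mathcal P_{\mathcal V}\mathcal AZ=-\mathcal P_{\mathcal V}z=o(1).$$
Hence $\|Z\|_F=o(1)$.

Next take $\mathcal V=\mathcal Z^\perp$. This gives $\mathcal P_{\mathcal Z^\perp}\mathcal AZ=o(1)$, and so $\|\mathcal AZ\|\le s+o(1)$ by Lemma 5(a). Together with (10), this yields $\mathcal AZ=su+o(1)$.

Now (8) reads
$$\mathcal A(\Delta_{\mathcal T}-\Delta_0)=(\tau-\kappa-s)u+o(1).$$
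The left side is orthogonal to $\xi^\perp$, while $\langle u,\xi^\perp\rangle=p/\tau+o(1)$. Hence $s=\tau-\kappa+o(1)$. Since $\|\Sigma^{-1}\|=O(1)$, we also get $\Delta_{\mathcal T}=\Delta_0+o(1)$. Thus
$$\Delta=\Delta^{\rm or}-\eta\Sigma^{-1}D+o(1),\qquad h\|\Delta_\perp\|_*=p(\theta-\theta_*)+o(1).\tag{11}$$

Suppose that $\|\Delta^k-\widehat\Delta\|_F>1$. Consider the point of the segment $[\widehat\Delta,\Delta^k]$ at distance one from $\widehat\Delta$. It is feasible and bounded, and by convexity it satisfies $J\le J(\widehat\Delta)$. This contradicts (11). So $\Delta^k$ is bounded, and it satisfies (10) and (11). Part (a) now follows from (7) and $2rh^2\to\chi/\nu$.

*Step 5: the rank.* Suppose that $\theta_1(\gamma)\ge\theta_*+c$. By (11), $\|X^k_\perp\|_*$ is at least a positive constant times $\sqrt r$, while $\|X^k_\perp\|_F=o(1)$. The first claim of (b) follows from
$$\operatorname{rank}(X^k)\ge\operatorname{rank}(X^k_\perp)\ge\|X^k_\perp\|_*^2/\|X^k_\perp\|_F^2.$$

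Suppose instead that $\theta_1(\gamma)\le\theta_*-c$. Then $\tau=\kappa>0$, and (5) shows that $\lambda$ is bounded away from one. The point $X^k$ is interior to $\Omega$, and $\mathcal A$ is onto, so Slater's condition holds. Thus there is $\mu\ge0$ with
$$H=W^{k-1}+\mu\mathcal A^*z\in\partial\|X^k\|_*,\qquad z=\xi-\mathcal A\Delta^k.$$

By Lemmas 2 and 3, $h\langle D,H-W^{k-1}\rangle=(1-t)a+o(1)$. By (10), $\langle\mathcal AD,z\rangle=\eta+o(1)$. Hence $\mu h=(1-t)a/\eta+o(1)$, and in particular $\mu=O(\sqrt r)$.

Fix $\epsilon\in(0,1)$ and let $j=\lceil\epsilon r\rceil$. Lemma 3, Lemma 5(a,d) and (10) give
$$\sigma_j(H_\perp)\le\|W_\perp^{k-1}\|+\mu\kappa\|\mathcal A_\perp^*u\|+\mu\,\sigma_j\big(\mathcal A^*(z-\kappa u)\big)\le t+(1-t)\lambda+o(1).$$
The right side is bounded away from one. By Lemma 2, $\operatorname{rank}(X^k)-r\le j-1<\epsilon r$. Weyl's inequality gives $\operatorname{rank}(X^k)\ge r$. Since $\epsilon$ is arbitrary, (b) follows. $\square$

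**Proof of Proposition 4.1.** The number $\eta$ of Step 2 tends to infinity as $\gamma\uparrow\gamma_c$. Choose $\gamma'\in(0,\gamma_c)$ whose value $\eta'$ satisfies $\eta'/p>M+1$, and choose $\widehat\gamma\in(\gamma',\gamma_c)$.

Consider a local stage with $\gamma_{k-1}\ge\widehat\gamma$, and take its $a$ and $D$. Construct $a'$, $\widehat\Delta'$ and $v'$ as above, from $\gamma'$ and the same $D$.

Suppose that $\|\Delta^k\|_F\le M$. The estimate (4) does not require $\gamma_{k-1}<\gamma_c$, and here $t=0$. By the optimality of $\Delta^k$, it gives $h\|\Delta^k_\perp\|_*=O(1)$ and
$$L_a(\Delta^k)\le L_a(\widehat\Delta')+o(1).$$
The identity (9) for $\gamma'$ gives
$$L_{a'}(\Delta^k)\ge v'-o(1)\ge L_{a'}(\widehat\Delta')-o(1).$$
Subtracting, we get $(a-a')\langle D,\Delta^k-\widehat\Delta'\rangle\le o(1)$, where $a-a'$ is positive and bounded away from zero. By (7),
$$\langle D,\Delta^k\rangle\le-\eta'/p+o(1)<-M,$$
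which contradicts $\|\Delta^k\|_F\le M$. $\square$

**Proof of Theorem 4.2.** We may assume $\underline\gamma<\min\{1/\sqrt2,\gamma_c\}$.

(a) Apply Theorem 4.1 with $I=[\underline\gamma,1/\sqrt2]\subset(0,\gamma_c)$. The stages under consideration form an initial segment, and the first stage is local. On a single event of probability tending to one, each local stage among them has error at most $\theta(1/\sqrt2)$. This is eventually less than $\varepsilon\overline\sigma_r$, so the next stage is local too. Induction proves (a).

(b) If $X^{k-1}$ violates (3), its error is at most $\theta_*$, so stage $k$ is local. Take $\widehat\gamma$ from Proposition 4.1 with $M=\theta_*+1$. That proposition gives (3) when $\gamma_{k-1}\ge\widehat\gamma$. Theorem 4.1 gives (3) when $\underline\gamma\le\gamma_{k-1}\le\widehat\gamma$. $\square$

**Proof of Proposition 4.2.** The first stage does not depend on $\phi$, and $\gamma_0<\gamma_c$. So (11) holds for $\Delta^1$, with $D=E/\sqrt r$ and $\theta=\theta(\gamma_0)$.

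Let $Y$ be the best rank-$r$ approximation of $X^1$, and form $E'$ from $X^1$ as in Lemma 2. For $0\le s\le\eta$, put $X(s)=Y+sE'/\sqrt r$. Lemmas 1 and 2 give $Y=X^1+o(1)$ and $E'=E+o(1)$. Hence
$$X(s)=\overline X+\Delta_0+sD+o(1),$$
and the remainder has rank at most $3r$. By Lemma 4, Lemma 5(d) and (7), uniformly in $s$,
$$\begin{aligned}\|\mathcal AX(s)-b\|^2&=\tau^2-2\eta s+s^2+o(1),\\ 1+\|X(s)-\overline X\|_F^2&=\theta^2-2\eta s/p+s^2+o(1).\end{aligned}\tag{12}$$

At $s=\eta$, the first line tends to $p^2(1+\theta^2/\nu)$. We claim that this is less than $\kappa^2$. If $\theta=\theta_*$, the claim reduces to $p<\kappa^2$. Otherwise $\theta^2\le\nu/(\nu-3)$, and $p^2(\nu-2)/(\nu-3)<1$ because $\nu^2-5\nu+2>0$.

So there is a least $s\in[0,\eta]$ for which $X(s)$ satisfies the constraints of (1). Its residual norm is $\kappa$ if $s>0$, and $\tau+o(1)\ge\kappa-o(1)$ if $s=0$. By (12),
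$$p^2\big(1+\|X(s)-\overline X\|_F^2\big)-\|\mathcal AX(s)-b\|^2=(1-p)\,s\,\big(2\eta-(1+p)s\big)+o(1)\ge-o(1).$$
Thus $X(s)$ satisfies (3).

By the choice of $\rho_1$, the $r$ leading weights of $W^1$ equal one. The objective of the second stage is nonnegative and vanishes at $X(s)$, so we may take $X^2=X(s)$. Since $\rho_k\ge\rho_1$, the same argument allows $X^k=X(s)$ at every later stage. $\square$
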